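\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\xb}{\bar x}
\newcommand{\yb}{\bar y}
\newcommand{\zb}{\bar z}
\newcommand{\zs}{\bar z^{*}}
\newcommand{\pb}{\bar\zeta}
\newcommand{\lb}{\bar\lambda}
\newcommand{\Dup}{\overline D}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{Generic strong stationarity for smooth mathematical programs with equilibrium constraints under lower level metric subregularity}
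\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider mathematical programs with equilibrium constraints (MPEC) over a set given by inequalities, second-order cone constraints or semidefinite constraints. This set is kept fixed. Only the right-hand sides of the generalized equation and of the upper level inequalities vary. Let the objective be $C^1$, the generalized equation and the upper level inequalities have $C^k$ data, and the lower level constraints be $C^{k+1}$, where $k\ge n/2+1$ and $n$ is the number of upper level variables. We prove that for almost every right-hand side, each local minimizer at which the lower level system is metrically subregular is strongly stationary. No constraint qualification for the MPEC, and no nondegeneracy or constant rank condition, is imposed. In the case of inequalities the minimizer, with a suitable multiplier, is also strongly stationary for the complementarity reformulation. The latter holds for inequalities depending on the upper level variable as well, provided a lower level multiplier exists. The bound on $k$ is about half of the one in Sard's theorem and cannot be lowered. Metric subregularity of the MPEC constraints, in contrast, can fail at the minimizer for a set of right-hand sides of positive measure, even with $C^\infty$ data.
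\end{abstract}

\section{Introduction}
The subject of this paper is the family of \emph{mathematical programs with equilibrium constraints}
\begin{align*}
{\rm (MPEC)}_{a,b}\qquad\min_{x,y}\quad&F(x,y)\\
\text{s.t.}\quad&a\in\phi(x,y)+\widehat N_{\Gamma(x)}(y),\\
&G(x,y)\le b,
\end{align*}
indexed by $(a,b)\in\R^m\times\R^p$. The variables are $x\in\R^n$ and $y\in\R^m$, and $\widehat N_{\Gamma(x)}$ is the regular normal cone to $\Gamma(x):=\{y\mid g(x,y)\in C\}$, where $C\subseteq\R^q$ is closed and convex. The basic case, studied by Gfrerer and Ye \cite{GY17,GY20}, has $C=\R^q_-$ and $g$ independent of $x$. In a bilevel program, $a$ is a linear perturbation of the follower's objective.

For $C=\R^q_-$ one often passes to the \emph{mathematical program with complementarity constraints}
\begin{align*}
{\rm (MPCC)}_{a,b}\qquad\min_{x,y,\lambda}\quad&F(x,y)\\
\text{s.t.}\quad&a=\phi(x,y)+\nabla_yg(x,y)^T\lambda,\\
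&0\le-g(x,y)\perp\lambda\ge0,\qquad G(x,y)\le b.
\end{align*}
The most restrictive of the usual multiplier rules for either program is \emph{strong (S-) stationarity}. For (MPCC) it is necessary for optimality under the linear independence condition MPCC-LICQ \cite{SS00}. Trouble starts when the lower level multiplier $\lambda$ is not unique. The two programs may then have different local solutions \cite{DD12}, and in the basic case MPCC-LICQ and even MPCC-MFCQ are violated \cite[Proposition 5]{GY17}.

The theory for this situation settles for weaker conclusions. Ye and Ye \cite{YY97} obtained Mordukhovich (M-) stationarity from metric subregularity of the constraints of (MPEC). Gfrerer \cite{Gfr19} sharpened it to linearized M-stationarity. Gfrerer and Ye \cite{GY20} expressed that condition through the data when $g$ is 2-nondegenerate. Their system contains critical directions, several index sets and an additional curvature term.

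How often is any of this weakening needed? MPCC-LICQ is known to be generic \cite{SSt01,AS13}, as LICQ is in nonlinear programming \cite{SR79}. These theorems perturb the lower level constraints too, so they say nothing about a model whose degeneracy is part of its structure. For parameter dependent constraints a failure of lower level LICQ may even survive all small perturbations \cite{JHHZ26}. When all data are semialgebraic, one can keep $g$ fixed and stratify the graph of the normal cone mapping, following \cite{Iof07,DIL16}. For smooth $g$ no such stratification need exist: the corners of $\Gamma$ can accumulate at a Cantor set of positive measure.

We answer the question for every fixed, sufficiently smooth $g$. The set $C$ may be a polyhedron, a second-order cone, a semidefinite cone or a product of these. Let $F\in C^1$, $\phi,G\in C^k$ and $g\in C^{k+1}$ with
\[k\ge\frac n2+1 .\]
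Theorem \ref{ThMain} shows that if $g$ does not depend on $x$, then for almost all $(a,b)$ every local minimizer at which the system $g\in C$ is metrically subregular is S-stationary. If $g$ depends on $x$, a lifted form of this holds whenever a lower level multiplier exists. For $C=\R^q_-$ we deduce in both cases S-stationarity for (MPCC) at a suitable multiplier (Theorem \ref{ThIndex}).

The bound on $k$ is optimal for all $n\ge1$, $m\ge2$ (Proposition \ref{PropSharp}). Sard's theorem would require $k\ge n+1$, and the smaller bound seems to be new even for ordinary equality constraints. Moreover, the result cannot be reached by showing that the constraint qualification of \cite{YY97,GY17} is generic. Example \ref{ExCantor} shows that it is not, even for $C^\infty$ convex constraints with a Slater point. Our results concern almost all $(a,b)$ and need more smoothness than \cite{GY20}, so they do not replace the conditions of that paper at an exceptional right-hand side.

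The proof covers the graph of the normal cone mapping by countably many manifolds. They need not lie in the graph, but the tangent cone of the graph is invariant under translation along them. Federer's refinement of Sard's theorem then leaves at most one degenerate constraint. That constraint is handled by a connectedness argument and the Denjoy--Young--Saks theorem.

Section 2 collects the tools. Section 3 proves a generic multiplier rule for an abstract set-constrained problem. Its two hypotheses are verified for normal cone graphs in Sections 4 and 5. Section 6 contains the results for (MPEC) and the counterexamples.

We write $z=(x,y)$ and $d=n+m$, with $m\ge1$. Norms are Euclidean, $\B$ is the closed unit ball, $\B(z;r)=z+r\B$, and $e_j$ is the $j$th unit vector. The polar of a cone $K$ is $K^\circ$. For an index set $J$, the mapping $\Psi_J$ consists of the components $\Psi_i$, $i\in J$. Manifolds are embedded submanifolds of Euclidean space, and ``almost all'' refers to Lebesgue measure.

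\section{Preliminaries from variational geometry and real analysis}
Our general reference for variational analysis is \cite{RW98}.

\begin{definition}[Tangents, normals and lineality]
The \emph{tangent cone} $T_\Omega(z)$ to a set $\Omega$ at $z\in\Omega$ consists of the $v$ with $\liminf_{t\downarrow0}\dist(z+tv,\Omega)/t=0$. The set is \emph{derivable} at $z$ if this lower limit is a limit for each $v\in T_\Omega(z)$. The \emph{regular normal cone} is $\widehat N_\Omega(z):=T_\Omega(z)^\circ$, and it is empty for $z\notin\Omega$. For a cone $T$, the largest subspace $L$ with $T+L\subseteq T$ is denoted by $\Lin(T)$.
\end{definition}
We write $N_\Omega$ for the limiting normal cone mapping. Its graph is closed when $\Omega$ is closed.

\begin{definition}[Metric subregularity]
Let $\Omega=\{z\mid g(z)\in C\}$. The \emph{metric subregularity constraint qualification} (MSCQ) holds at $\zb\in\Omega$ with constant $\kappa$ if $\dist(z,\Omega)\le\kappa\dist(g(z),C)$ for all $z$ near $\zb$.
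\end{definition}

\begin{proposition}[{\cite[Proposition 4 and Theorem 3]{GY17}}]\label{PropBMP}
Let $g$ be $C^1$, let $C$ be closed and convex, and let MSCQ hold at $\zb$ with constant $\kappa$. For all $z\in\Omega$ near $\zb$,
\[\widehat N_\Omega(z)=N_\Omega(z)=\nabla g(z)^TN_C(g(z)),\]
and each $z^*$ in this cone equals $\nabla g(z)^T\lambda$ for some $\lambda\in N_C(g(z))$ with $\norm\lambda\le\kappa\norm{z^*}$.
\end{proposition}

\begin{definition}[Reducibility]\label{DefRed}
We call a closed convex set $C$ \emph{reducible} if for each $c\in C$ there are an open neighborhood $W$ of $c$, a $C^\infty$ submersion $\Xi:W\to\R^l$, $l\ge0$, with $\Xi(c)=0$, and a pointed closed convex semialgebraic cone $Q\subseteq\R^l$ such that $C\cap W=\Xi^{-1}(Q)$. The triple $(W,\Xi,Q)$ is a \emph{reduction at $c$}.
\end{definition}
This is $C^\infty$-cone reducibility in the sense of \cite[Section 3.4.4]{BS00}, with semialgebraic cones. Convex polyhedra, second-order cones, semidefinite cones and their products have this property. For $\R^q_-$ one takes for $\Xi$ the projection onto the active components.

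\begin{lemma}\label{LemCharts}
For a reducible set $C$ there is a countable family of reductions which contains a reduction at each point of $C$.
\end{lemma}
\begin{proof}
Let $l(c)$ be the codimension of $\Lin(T_C(c))$. Given a reduction with values in $\R^l$ and $c\in C\cap W$, we have $T_C(c)=\nabla\Xi(c)^{-1}T_Q(\Xi(c))$. The cone $Q$ is pointed, while $T_Q(e)$ contains $\R e$. Hence $l(c)=l$ if $\Xi(c)=0$, and $l(c)<l$ otherwise. A reduction at $c$ is therefore a reduction at every $c'\in C\cap W$ with $l(c')=l(c)$. Apply the Lindel\"of property to each level set of $l(\cdot)$.
\end{proof}

We need three classical facts.

\begin{theorem}[Federer {\cite[Theorem 3.4.3]{Fed69}}]\label{ThFed}
Let $M$ be a $C^k$ manifold of dimension $r$, let $\Psi:M\to\R^s$ be $C^k$, $k\ge1$, and let $0\le\nu<r$ be an integer. The image of the set where $\Psi$ has rank at most $\nu$ is a null set for the Hausdorff measure of dimension $\nu+(r-\nu)/k$.
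\end{theorem}

\begin{theorem}[Browder \cite{Bro60}]\label{ThBro}
If $\Theta:[0,\tau]\times\B\to\B$ is continuous, then $\{(t,u)\mid\Theta(t,u)=u\}$ has a connected subset whose projection to the first factor is $[0,\tau]$.
\end{theorem}

For $v:\R^s\to\R$ put $\Dup v(\theta;e):=\limsup_{t\downarrow0}(v(\theta+te)-v(\theta))/t$. The third fact is part of the Denjoy--Young--Saks theorem \cite[Chapter IX, \S4]{Saks37}: for an arbitrary function $v:\R\to\R$, at almost every $\theta$ the numbers $\Dup v(\theta;1)$ and $\Dup v(\theta;-1)$ are either both $+\infty$, or finite with sum zero.

\begin{lemma}\label{LemDYS}
Let $v:\R^s\to\R$ be lower semicontinuous. For almost every $\theta$ there is $\bar\mu\in\R^s$ with
\begin{equation}\label{EqDYS}
\Dup v(\theta;e_j)\ge-\bar\mu_j,\qquad \Dup v(\theta;-e_j)\ge\bar\mu_j,\qquad j=1,\dots,s.
\end{equation}
\end{lemma}
\begin{proof}
For $\delta>0$ the function $(\theta,r)\mapsto\sup_{0<t<\delta}(v(\theta+te)-r)/t$ is lower semicontinuous. Substituting $r=v(\theta)$ and letting $\delta\downarrow0$ shows that $\Dup v(\cdot;e)$ is Borel. So for each $j$ the set where the above alternative fails for the directions $\pm e_j$ is Borel. It meets each line parallel to $e_j$ in a null set, and hence is null by Fubini's theorem. Outside it a suitable $\bar\mu_j$ exists.
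\end{proof}

\section{Generic optimality conditions for a set-constrained problem}
Let $\G$ be a locally closed subset of a Euclidean space and put $s:=m+p$. Let $f$ be a $C^1$ function on that space and $\Psi$ a $C^k$ mapping from it into $\R^s$, $k\ge1$. For $\theta\in\R^s$ consider
\begin{equation}\label{EqAbs}
\min\ f(\zeta)\quad\text{s.t.}\quad\zeta\in\G,\quad\Psi_i(\zeta)=\theta_i\ \ (i\le m),\quad\Psi_i(\zeta)\le\theta_i\ \ (i>m).
\end{equation}
At a feasible point $\zeta$ we define the active set and the \emph{defect} by
\[I(\zeta):=\{i\mid\Psi_i(\zeta)=\theta_i\},\qquad
\delta(\zeta):=|I(\zeta)|-\dim\nabla\Psi_{I(\zeta)}(\zeta)\Lin(T_\G(\zeta)).\]
For $J\subseteq I(\zeta)$ let
\[T_J(\zeta):=\{\omega\in T_\G(\zeta)\mid\ip{\nabla\Psi_i(\zeta),\omega}=0\ (i\in J,\ i\le m),\ \ip{\nabla\Psi_i(\zeta),\omega}\le0\ (i\in J,\ i>m)\}.\]
The point $\zeta$ is \emph{B-stationary} if $-\nabla f(\zeta)$ is a regular normal to the feasible set. It is \emph{S-stationary} if there is $\mu\in\R^s$ with
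\begin{equation}\label{EqAbsS}
0\in\nabla f(\zeta)+\nabla\Psi(\zeta)^T\mu+\widehat N_\G(\zeta),\qquad\mu_i\ge0\ \ (i>m),\qquad\mu_i=0\ \ (i\notin I(\zeta)).
\end{equation}
S-stationarity implies B-stationarity, because the tangent cone to the feasible set lies in $T_{I(\zeta)}(\zeta)$. Throughout this section we impose the following.

\begin{assumption}\label{AssG}\
\begin{enumerate}
\item[(i)] For each $\zeta\in\G$ there is a continuous mapping $\pi$ from a neighborhood of $\zeta$ into $\G$ such that $\pi(\zeta)=\zeta$ and $\pi(\zeta+\omega)=\zeta+\omega+o(\norm\omega)$ for $\omega\in T_\G(\zeta)$.
\item[(ii)] There is a countable family of $C^k$ manifolds of dimension at most $n+m$ such that each $\zeta\in\G$ lies on a member $M$ with $T_M(\zeta)\subseteq\Lin(T_\G(\zeta))$.
\end{enumerate}
\end{assumption}

\begin{lemma}\label{LemSard}
Let $c\in\{1,2\}$ and $k\ge n/c+1$. For almost every $\theta$, all feasible points of \eqref{EqAbs} have defect less than $c$.
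\end{lemma}
\begin{proof}
Fix $I\supseteq\{1,\dots,m\}$ with $\nu:=|I|-c\ge0$, and a manifold $M$ of the family, of dimension $r$. The image under $\Psi_I$ of the set where $\Psi_I|_M$ has rank at most $\nu$ is null in $\R^I$. This is clear if $r\le\nu$. Otherwise it follows from Theorem \ref{ThFed}, since $r-\nu\le n+c\le ck$ gives $\nu+(r-\nu)/k\le|I|$.

If $\zeta$ is feasible with $I(\zeta)=I$ and $\delta(\zeta)\ge c$, then $\theta_I=\Psi_I(\zeta)$ belongs to this image for the manifold provided by Assumption \ref{AssG}(ii). There are only countably many pairs $(I,M)$.
\end{proof}

The next lemma replaces the implicit function theorem. The use of Brouwer's theorem for this purpose goes back at least to Halkin \cite{Hal74}. We need the parametric version because the connectedness of the solution set matters.

\begin{lemma}\label{LemCont}
Let $\pb\in\G$, let $J$ be a possibly empty index set with $\nabla\Psi_J(\pb)\Lin(T_\G(\pb))=\R^J$, and let $\omega\in T_\G(\pb)$. There is a function $\varepsilon(t)\to0$ $(t\downarrow0)$ with the following property. For every small $\tau>0$ there is a connected set $Z\subseteq[0,\tau]\times\G$ which projects onto $[0,\tau]$ and whose elements $(t,\zeta)$ satisfy
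\[\norm{\zeta-\pb-t\omega}\le t\varepsilon(t),\qquad\Psi_J(\zeta)=\Psi_J(\pb)+t\nabla\Psi_J(\pb)\omega.\]
\end{lemma}
\begin{proof}
Choose a linear mapping $R:\R^J\to\Lin(T_\G(\pb))$ with $\nabla\Psi_J(\pb)R={\rm id}$. For $u\in\B$ we have $\omega+Ru\in T_\G(\pb)$, so that
\[\zeta(t,u):=\pi\big(\pb+t(\omega+Ru)\big)=\pb+t(\omega+Ru)+o(t)\]
uniformly in $u$. Put $\Theta(0,u):=0$ and, for $t>0$,
\[\Theta(t,u):=u-t^{-1}\big(\Psi_J(\zeta(t,u))-\Psi_J(\pb)-t\nabla\Psi_J(\pb)\omega\big).\]
Then $\rho(t):=\max_{u\in\B}\norm{\Theta(t,u)}\to0$ as $t\downarrow0$. Hence $\Theta$ is continuous and maps $[0,\tau]\times\B$ into $\B$ for small $\tau$. Let $Z$ be the image under $(t,u)\mapsto(t,\zeta(t,u))$ of the connected set given by Theorem \ref{ThBro}. A fixed point satisfies the required equation and also $\norm u\le\rho(t)$, which yields the estimate.
\end{proof}

The following linear step is the mechanism behind \cite[Theorem 4]{GO16}.

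\begin{lemma}\label{LemLin}
Let $\pb$ be feasible, let $J\subseteq I(\pb)$ satisfy $\nabla\Psi_J(\pb)\Lin(T_\G(\pb))=\R^J$, and let $\ip{c,\omega}\ge0$ for all $\omega\in T_J(\pb)$. Then there is a unique $\mu\in\R^J$ with $0\in c+\nabla\Psi_J(\pb)^T\mu+\widehat N_\G(\pb)$, and $\mu_i\ge0$ for $i>m$.
\end{lemma}
\begin{proof}
With $R$ as above put $\mu:=-R^Tc$. If $\omega\in T_\G(\pb)$, then $\omega-R\nabla\Psi_J(\pb)\omega\in T_J(\pb)$, and therefore $\ip{c+\nabla\Psi_J(\pb)^T\mu,\omega}\ge0$. For $i\in J$ with $i>m$ we have $-Re_i\in T_J(\pb)$, whence $\mu_i\ge0$. Finally, regular normals vanish on $\Lin(T_\G(\pb))$, so applying $R^T$ to the inclusion forces $\mu=-R^Tc$.
\end{proof}

\begin{theorem}\label{ThAbs}
Let Assumption \ref{AssG} hold.
\begin{enumerate}
\item[(i)] If $k\ge n/2+1$, then for almost every $\theta$ each local minimizer of \eqref{EqAbs} is S-stationary.
\item[(ii)] If $k\ge n+1$, then for almost every $\theta$ the following holds. At each feasible point $\zeta$ the defect is zero and the tangent cone to the feasible set is $T_{I(\zeta)}(\zeta)$. Each B-stationary point is S-stationary with a unique multiplier. Local minimizers with equal objective values have the same multiplier.
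\end{enumerate}
\end{theorem}
\begin{proof}
{\bf Step 1: the exceptional set.} Consider the countably many sets $V$ which are unions of two closed balls with rational centers and radii and for which $\G\cap V$ is compact. Let $v_V(\theta)$ be the minimum of $f$ over the feasible points in $V$, and $v_V(\theta):=1+\max_Vf$ if there are none. By compactness $v_V$ is lower semicontinuous. We discard the null sets given by Lemma \ref{LemDYS} for all the $v_V$, and the null set given by Lemma \ref{LemSard}, with $c=2$ for (i) and $c=1$ for (ii). Fix a remaining $\theta$.

{\bf Step 2: proof of (i).} Let $\pb$ be a local minimizer. Choose $V$ with $\pb$ in its interior and $v_V(\theta)=f(\pb)$. Write $v=v_V$ and take $\bar\mu$ as in \eqref{EqDYS}. Since $\delta(\pb)\le1$, there is $j\in I(\pb)$ such that $J:=I(\pb)\setminus\{j\}$ satisfies $\nabla\Psi_J(\pb)\Lin(T_\G(\pb))=\R^J$. We claim that
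\begin{equation}\label{EqClaim}
\ip{\nabla f(\pb)+\bar\mu_j\nabla\Psi_j(\pb),\omega}\ge0\qquad\forall\,\omega\in T_J(\pb).
\end{equation}
Fix such an $\omega$, put $\alpha:=\ip{\nabla f(\pb),\omega}$ and $\gamma:=\ip{\nabla\Psi_j(\pb),\omega}$, and take $Z$ from Lemma \ref{LemCont}. If $\tau$ is small, then for $(t,\zeta)\in Z$ the point $\zeta$ lies in $V$ and satisfies all constraints except possibly the $j$th. With $\beta:=\Psi_j(\zeta)-\theta_j$ we get
\begin{equation}\label{EqVal}
v(\theta+\beta e_j)-v(\theta)\le f(\zeta)-f(\pb)=t\alpha+o(t),\qquad\beta=t\gamma+o(t),
\end{equation}
with bounds on the remainders that do not depend on $\tau$. Since $Z$ is connected and contains $(0,\pb)$, the values of $\beta$ on $Z$ form an interval containing $0$.

\emph{Case $\gamma\ne0$.} Take $\tau$ so small that $\beta/(t\gamma)\ge1/2$ on $Z$ for $t>0$. Then every sufficiently small $\beta$ with the sign of $\gamma$ is attained. The corresponding $t$ tends to zero with $\beta$, and $t/|\beta|\to1/|\gamma|$. From \eqref{EqDYS} and \eqref{EqVal},
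\[-\bar\mu_j\operatorname{sign}\gamma\le\Dup v\big(\theta;(\operatorname{sign}\gamma)e_j\big)\le\alpha/|\gamma|,\]
that is, $\alpha+\bar\mu_j\gamma\ge0$.

\emph{Case $\gamma=0$.} Suppose that $\alpha<0$, and take $\tau$ so small that $f(\zeta)-f(\pb)\le t\alpha/2$ on $Z$. By \eqref{EqVal}, $\beta\ne0$ whenever $t>0$. Hence all sufficiently small $\beta$ of one sign are attained, say at $t=t_\beta>0$. We have $t_\beta/|\beta|\to\infty$ as $\beta\to0$. Indeed, if this ratio stayed bounded along a sequence, then $t_\beta\to0$ and so $\beta=o(t_\beta)$, which is absurd. Now \eqref{EqVal} shows that one of the numbers $\Dup v(\theta;\pm e_j)$ is $-\infty$, contrary to \eqref{EqDYS}. Thus $\alpha\ge0$, and \eqref{EqClaim} is proved.

Apply Lemma \ref{LemLin} with $c=\nabla f(\pb)+\bar\mu_j\nabla\Psi_j(\pb)$. Complete the resulting multiplier by $\mu_j:=\bar\mu_j$ and by zeros outside $I(\pb)$. If $j>m$, then $v$ is nonincreasing in $\theta_j$, so $\bar\mu_j\ge-\Dup v(\theta;e_j)\ge0$. Hence \eqref{EqAbsS} holds.

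{\bf Step 3: proof of (ii).} Every feasible point $\zeta$ now has defect zero. Lemma \ref{LemCont} with $J=I(\zeta)$ shows that each $\omega\in T_{I(\zeta)}(\zeta)$ is tangent to the feasible set. Lemma \ref{LemLin} then gives the statement about B-stationary points.

Given two local minimizers with equal objective values, choose $V$ containing both in its interior and such that $v_V(\theta)$ is this value. Take $\bar\mu$ as in \eqref{EqDYS} for $v=v_V$. Let $\pb$ be one of the two points, with multiplier $\mu$. For $j\in I(\pb)$ pick $\omega\in\Lin(T_\G(\pb))$ with $\nabla\Psi_{I(\pb)}(\pb)\omega=\pm e_j$. Then $\ip{\nabla f(\pb),\omega}=\mp\mu_j$, and Lemma \ref{LemCont} gives $\Dup v(\theta;\pm e_j)\le\mp\mu_j$. For $j\notin I(\pb)$ the same holds with $\mu_j=0$, because $\pb$ stays feasible. Comparison with \eqref{EqDYS} yields $\mu=\bar\mu$ for both minimizers.
\end{proof}

\section{Tangents to the graph of the normal cone mapping}
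From now on the data of (MPEC) satisfy the following, for an integer $k\ge1$.

\begin{assumption}\label{AssData}
$F$ is $C^1$, $\phi$ and $G$ are $C^k$, $g$ is $C^{k+1}$, and $C$ is reducible.
\end{assumption}
Put
\begin{equation}\label{EqG}
\Omega:=\{z\in\R^d\mid g(z)\in C\},\qquad\G:=\{(z,z^*)\in\gph\widehat N_\Omega\mid\text{MSCQ holds at }z\}.
\end{equation}
The points where MSCQ holds form a relatively open subset of $\Omega$. By Proposition \ref{PropBMP}, $\G$ is relatively open in $\gph\widehat N_\Omega$ and in $\gph N_\Omega$. In particular it is locally closed.

Fix $\pb=(\zb,\zs)\in\G$ and a reduction $(W,\Xi,Q)$ at $g(\zb)$, and let $\tilde g:=\Xi\circ g$. Near $\zb$ the set $\Omega$ is given by $\tilde g(z)\in Q$, and $\tilde g(\zb)=0$. Since $\Xi$ is a submersion, $\dist(c,C)$ is bounded by a multiple of $\dist(\Xi(c),Q)$ for $c$ near $g(\zb)$. So the reduced system satisfies MSCQ at $\zb$, say with constant $\kappa$. Define
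\begin{gather*}
A:=\nabla\tilde g(\zb),\qquad H(\lambda):=\nabla^2\ip{\lambda,\tilde g}(\zb),\qquad K:=\{v\mid Av\in Q,\ \ip{\zs,v}=0\},\\
\Lambda:=\{\lambda\in Q^\circ\mid A^T\lambda=\zs\},\qquad\Lambda_\kappa:=\Lambda\cap\kappa\norm{\zs}\B,\\
h(v):=\begin{cases}\frac12\sup_{\lambda\in\Lambda}\ip{v,H(\lambda)v}&\text{if }v\in K,\\+\infty&\text{otherwise.}\end{cases}
\end{gather*}
The set $\Lambda_\kappa$ is nonempty by Proposition \ref{PropBMP}. For $v\in K$ let $\Lambda(v)$ be the set of $\lambda\in\Lambda$ attaining the supremum. Proposition \ref{PropBMP}, the convexity of $C$ and Taylor's formula also give $\epsilon,c>0$ such that MSCQ holds on $\Omega\cap\B(\zb;\epsilon)$ and
\begin{equation}\label{EqProx}
\ip{z^*,z'-z}\le c\norm{z^*}\norm{z'-z}^2\qquad\forall\,z,z'\in\Omega\cap\B(\zb;\epsilon),\ z^*\in N_\Omega(z).
\end{equation}

The formula in the next proposition is known; see \cite[Theorem 4]{GY17} for inequalities and \cite{GM19,MMS21} for conic constraints. We include a short proof of the version used here.

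\begin{proposition}\label{PropTan}
For each $v\in K$ we have $\Lambda(v)\cap\Lambda_\kappa\ne\emptyset$. The set $\G$ is derivable at $\pb$, and
\begin{equation}\label{EqTan}
T_\G(\pb)=\gph\partial h=\{(v,H(\lambda)v+u^*)\mid v\in K,\ \lambda\in\Lambda(v),\ u^*\in N_K(v)\},
\end{equation}
where $\partial$ denotes the limiting subdifferential.
\end{proposition}
\begin{proof}
Let $h_t(v):=-\ip{\zs,v}/t$ if $\zb+tv\in\Omega$, and $h_t(v):=+\infty$ otherwise. We show that $h_t$ epi-converges to $h$ as $t\downarrow0$.

Let $t_j\downarrow0$ and $v_j\to v$ with $h_{t_j}(v_j)$ bounded above. Then $\tilde g(\zb+t_jv_j)\in Q$, so $Av\in Q$. For $\lambda\in\Lambda$,
\[0\ge\ip{\lambda,\tilde g(\zb+t_jv_j)}=t_j\ip{\zs,v_j}+\tfrac12t_j^2\ip{v,H(\lambda)v}+o(t_j^2).\]
Thus $h_{t_j}(v_j)$ is bounded, $v\in K$, and $\liminf_jh_{t_j}(v_j)\ge h(v)$.

Conversely, let $v\in K$ and $e:=\frac12\nabla^2\tilde g(\zb)(v,v)$. For $u\in\R^d$ put $\Delta(u):=\dist(Au+e,T_Q(Av))$. As $Q$ is a convex cone,
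\[\dist\big(\tilde g(\zb+tv+t^2u),Q\big)=t\dist\big(Av+t(Au+e),Q\big)+o(t^2)=t^2\Delta(u)+o(t^2).\]
By MSCQ there are points $\zb+tv_t\in\Omega$ within $\kappa t^2\Delta(u)+o(t^2)$ of $\zb+tv+t^2u$. Then $v_t\to v$ and $\limsup_{t\downarrow0}h_t(v_t)\le-\ip{\zs,u}+\kappa\norm{\zs}\Delta(u)$. The right-hand side is the maximum of $\ip{A^T\lambda-\zs,u}+\ip{\lambda,e}$ over the compact convex set $N_Q(Av)\cap\kappa\norm{\zs}\B$. Since $\Lambda\subseteq N_Q(Av)\subseteq Q^\circ$, the minimax theorem shows that its infimum over $u$ is $\max_{\lambda\in\Lambda_\kappa}\ip{\lambda,e}\le h(v)$. This proves the epi-convergence, and also that $h(v)$ equals this maximum.

Hence the indicator function of $\Omega$ is twice epi-differentiable at $\zb$ for $\zs$, with second subderivative $2h$. It is prox-regular by \eqref{EqProx} and subdifferentially continuous. For such a function, \cite[Theorem 13.40]{RW98} states that the graph of the subdifferential is derivable with tangent cone $\gph\partial h$. On $K$ the function $h$ is a maximum of quadratic forms over $\Lambda_\kappa$. The maximum rule and the sum rule \cite[Theorem 10.31, Corollary 10.9]{RW98} give ``$\subseteq$'' in the second equality of \eqref{EqTan}. For $\lambda\in\Lambda(v)$, the function $\frac12\ip{\cdot,H(\lambda)\cdot}$ restricted to $K$ minorizes $h$ and agrees with it at $v$. This gives ``$\supseteq$''.
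\end{proof}

\begin{proposition}\label{PropRetr}
The set $\G$ in \eqref{EqG} satisfies Assumption \ref{AssG}(i).
\end{proposition}
\begin{proof}
We use Minty's parametrization. With $\epsilon,c$ from \eqref{EqProx} let $\eta:=\min\{\epsilon/2,1/(4c)\}$. Call $z\in\Omega\cap\B(\zb;\epsilon)$ a \emph{foot} of $u$ if $u-z\in N_\Omega(z)\cap\eta\B$. Each $u\in\B(\zb;\eta)$ has a foot, namely any nearest point in $\Omega$. If $z_i$ is a foot of $u_i$, $i=1,2$, adding two instances of \eqref{EqProx} gives
\[\norm{z_1-z_2}^2-\ip{u_1-u_2,z_1-z_2}\le\tfrac12\norm{z_1-z_2}^2.\]
So the foot $\Pi(u)$ is unique and Lipschitz in $u$. Choose $r>0$ with $r\norm{\zs}<\eta$ and define near $\pb$
\[\pi(z,z^*):=\big(\Pi(u),\,(u-\Pi(u))/r\big),\qquad u:=z+rz^*.\]
This mapping is Lipschitz, takes values in $\G$, and fixes the points of $\G$ near $\pb$. Hence $\norm{\pi(\zeta)-\zeta}$ is bounded by a multiple of $\dist(\zeta,\G)$. The functions $\omega\mapsto\dist(\pb+t\omega,\G)/t$ are $1$-Lipschitz and, by derivability, tend to zero pointwise on the compact set $T_\G(\pb)\cap\B$. They therefore do so uniformly, and the claim follows.
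\end{proof}

\section{Covering the graph by manifolds of lineality directions}
It remains to verify Assumption \ref{AssG}(ii). We cannot stratify $\G$, but we can stratify the set of all possible pairs of a Jacobian and a normal vector. For a closed convex semialgebraic cone $Q\subseteq\R^l$ let
\[\mathcal S:=\{(A,A^T\lambda)\mid A\in\R^{l\times d},\ \lambda\in Q^\circ\}.\]
We use quantifier elimination, $C^k$ cell decomposition and the existence of semialgebraic selections; see \cite{vdD98}.

\begin{lemma}\label{LemStrat}
The set $\mathcal S$ is a finite union of $C^k$ manifolds $S$ such that at each $(A,z^*)\in S$,
\begin{equation}\label{EqStar}
\ip{v^*-B^T\lambda,u}=0
\end{equation}
whenever $(B,v^*)\in T_S(A,z^*)$, $\lambda\in Q^\circ$, $A^T\lambda=z^*$, $Au\in Q$ and $\ip{z^*,u}=0$.
\end{lemma}
\begin{proof}
Let $S\subseteq\mathcal S$ be a semialgebraic $C^k$ manifold. The points of $S$ at which the property fails form a semialgebraic set $S'$. Suppose that $S'$ has interior points relative to $S$. Select semialgebraically, at each point of $S'$, a vector $\lambda(A,z^*)$ for which \eqref{EqStar} is violated. This selection is $C^1$ on a nonempty open subset of $S$. Fix a point $(A,z^*)$ there, put $\lambda:=\lambda(A,z^*)$, and take $(B,v^*)$ and $u$ violating \eqref{EqStar}.

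Along a $C^1$ curve in $S$ through $(A,z^*)$ with velocity $(B,v^*)$, the selection gives a $C^1$ curve $\lambda(t)\in Q^\circ$ with $\lambda(0)=\lambda$. Differentiating the identity $z^*(t)=A(t)^T\lambda(t)$ yields $v^*=B^T\lambda+A^T\dot\lambda(0)$. The function $t\mapsto\ip{Au,\lambda(t)}$ is nonpositive and vanishes at $t=0$. Hence $\ip{Au,\dot\lambda(0)}=0$, which is \eqref{EqStar}. This is a contradiction.

So the closure of $S'$ in $S$ has smaller dimension than $S$, and its complement in $S$ has the required property. Partition $\mathcal S$ into semialgebraic $C^k$ manifolds, remove these closures, and repeat with the removed part. The process ends because the dimension decreases.
\end{proof}

The preimage of $S$ under $(z,z^*)\mapsto(\nabla\tilde g(z),z^*)$ may be a very irregular closed set. This does no harm, because our manifolds only have to contain it.

\begin{proposition}\label{PropCover}
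The set $\G$ in \eqref{EqG} satisfies Assumption \ref{AssG}(ii).
\end{proposition}
\begin{proof}
{\bf Step 1: the family.} Take one of the countably many reductions of Lemma \ref{LemCharts}, with $\tilde g=\Xi\circ g$, and one of the manifolds $S$ of Lemma \ref{LemStrat} for its cone $Q$. Cover $S$ by countably many open sets in each of which it is the zero set of a $C^k$ submersion $\vartheta$. The mapping
\[E(z,z^*):=\big(\tilde g(z),\ \vartheta(\nabla\tilde g(z),z^*)\big)\]
is $C^k$ on an open subset of $\R^{2d}$. For each set $J$ of its components,
\[M_J:=\{\zeta\mid E_J(\zeta)=0,\ \nabla E_J(\zeta)\text{ is surjective}\}\]
is empty or a $C^k$ manifold of dimension $2d-|J|$. Our countable family consists of all these manifolds that have dimension at most $d$.

{\bf Step 2: lineality.} Let $\pb=(\zb,\zs)\in\G$. Choose a reduction at $g(\zb)$ from the countable family and use the notation of Section 4. Since $(A,\zs)\in\mathcal S$, one of the mappings $E$ built from this reduction vanishes at $\pb$. Let $J$ index a maximal independent set of rows of $\nabla E(\pb)$. Then $\pb\in M_J$ and $T_{M_J}(\pb)=\ker\nabla E(\pb)$.

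Let $(v,v^*)$ belong to this kernel. Then $Av=0$, so $\pm v\in K$ and $K+v=K$. Moreover $(B,v^*)\in T_S(A,\zs)$, where $B$ is the derivative of $\nabla\tilde g$ at $\zb$ in direction $v$. As $B^T\lambda=H(\lambda)v$, \eqref{EqStar} reads
\begin{equation}\label{EqKey}
\ip{v^*,u}=\ip{H(\lambda)v,u}\qquad\forall\,u\in K,\ \lambda\in\Lambda.
\end{equation}
The left-hand side does not depend on $\lambda$. Expanding the quadratic forms in the definition of $h$, we find
\[h(u+v)=h(u)+\ip{v^*,u}+\tfrac12\ip{v^*,v}\qquad\forall\,u\in\R^d.\]
Hence $\partial h(u+v)=\partial h(u)+v^*$. By \eqref{EqTan}, $T_{M_J}(\pb)\subseteq\Lin(T_\G(\pb))$.

{\bf Step 3: dimension.} For two elements $(v_i,v_i^*)$ of $T_{M_J}(\pb)$, \eqref{EqKey} and the symmetry of $H(\lambda)$ give $\ip{v_1^*,v_2}=\ip{v_2^*,v_1}$. So this subspace is orthogonal to its image under the isometry $(v,v^*)\mapsto(v^*,-v)$ of $\R^{2d}$. Its dimension is at most $d$, and $M_J$ belongs to the family.
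\end{proof}

\section{Generic optimality conditions for (MPEC)}
\subsection{Strong stationarity}
Let $\zb=(\xb,\yb)$ be feasible for ${\rm(MPEC)}_{a,b}$. A \emph{lower level multiplier} is a vector $\lambda\in N_C(g(\zb))$ with $a=\phi(\zb)+\nabla_yg(\zb)^T\lambda$. By Proposition \ref{PropBMP} one exists if the system $g(\xb,\cdot)\in C$ satisfies MSCQ at $\yb$. For $w\in\R^m$ and $\sigma\in\R^p$ put
\[L:=F-\ip{w,\phi}+\ip{\sigma,G},\qquad\hat w:=(0,w)\in\R^d.\]

\begin{definition}[S-stationarity]
Let $\lambda$ be a lower level multiplier and $\zs:=\nabla g(\zb)^T\lambda$. The point $\zb$ is \emph{S-stationary for $\zs$} if there are $w\in\R^m$ and $\sigma\in\R^p_+$ with $\ip{\sigma,G(\zb)-b}=0$ and
\begin{equation}\label{EqS}
\big(-\nabla L(\zb),\hat w\big)\in\widehat N_{\gph\widehat N_\Omega}(\zb,\zs).
\end{equation}
\end{definition}
If $g$ does not depend on $x$, then $\Omega=\R^n\times\Gamma$ and $\zs=(0,a-\phi(\zb))$ for every $\lambda$. In this case \eqref{EqS} is the usual S-stationarity condition for (MPEC), cf.\ \cite[Section 3]{GY20}:
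\begin{equation}\label{EqSusual}
\nabla_xL(\zb)=0,\qquad\big(-\nabla_yL(\zb),w\big)\in\widehat N_{\gph\widehat N_\Gamma}\big(\yb,a-\phi(\zb)\big).
\end{equation}

\begin{theorem}\label{ThMain}
Let Assumption \ref{AssData} hold with $k\ge n/2+1$. Then the following is true for almost every $(a,b)$. If $\zb$ is a local minimizer of ${\rm(MPEC)}_{a,b}$ at which the system $g(z)\in C$ satisfies MSCQ, and $\lambda$ is any lower level multiplier, then $\zb$ is S-stationary for $\zs=\nabla g(\zb)^T\lambda$.

In particular, if $g$ does not depend on $x$, then for almost every $(a,b)$ each local minimizer at which $g(y)\in C$ satisfies MSCQ is S-stationary in the sense of \eqref{EqSusual}.
\end{theorem}
\begin{proof}
Write $\zeta=(z,z^*)$ and $z^*=(x^*,y^*)$. Consider problem \eqref{EqAbs} with $\G$ from \eqref{EqG} and
\begin{equation}\label{EqLift}
f(\zeta):=F(z),\qquad\Psi(\zeta):=\big(\phi(z)+y^*,\,G(z)\big),\qquad\theta:=(a,b).
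\end{equation}
Assumption \ref{AssG} holds by Propositions \ref{PropRetr} and \ref{PropCover}. Since $\{0\}\times T_{\Gamma(x)}(y)\subseteq T_\Omega(z)$, the inclusion $z^*\in\widehat N_\Omega(z)$ implies $y^*\in\widehat N_{\Gamma(x)}(y)$. So the $z$-part of a feasible point of \eqref{EqAbs} is feasible for ${\rm(MPEC)}_{a,b}$. The point $(\zb,\zs)$ is feasible for \eqref{EqAbs}, and hence it is a local minimizer. For almost every $\theta$, Theorem \ref{ThAbs}(i) gives a multiplier at each local minimizer. Writing it as $\mu=(-w,\sigma)$ turns \eqref{EqAbsS} into \eqref{EqS}. If $g$ does not depend on $x$, a lower level multiplier exists by Proposition \ref{PropBMP}.
\end{proof}

For inequality systems the conclusion can be written in terms of the data. In this case the objects of Section 4 are $H(\lambda)=\nabla^2\ip{\lambda,g}(\zb)$ and
\begin{gather*}
K=\{v\mid\ip{\nabla g_i(\zb),v}\le0\text{ if }g_i(\zb)=0,\ \ip{\zs,v}=0\},\\
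\Lambda=\{\lambda\in N_{\R^q_-}(g(\zb))\mid\nabla g(\zb)^T\lambda=\zs\}.
\end{gather*}

\begin{theorem}\label{ThIndex}
Let $C=\R^q_-$ and let Assumption \ref{AssData} hold with $k\ge n/2+1$. For almost every $(a,b)$ and all $\zb,\zs$ as in Theorem \ref{ThMain}, there are $w\in\R^m$ and $\sigma\in\R^p_+$ with $\ip{\sigma,G(\zb)-b}=0$ and
\begin{equation}\label{EqExplicit}
\hat w\in K,\qquad\ip{\nabla L(\zb)-H(\lambda)\hat w,v}\ge0\quad\forall\,v\in K,\ \lambda\in\Lambda(v).
\end{equation}
Moreover, there are $\lb\in\Lambda$ and $\xi\in\R^q$ such that
\begin{subequations}\label{EqMPCC}
\begin{align}
&0=\nabla F(\zb)-\nabla\phi(\zb)^Tw+\nabla G(\zb)^T\sigma-\nabla^2\ip{\lb,g}(\zb)\hat w+\nabla g(\zb)^T\xi,\label{EqMPCCa}\\
&\xi_i=0\quad\text{if }g_i(\zb)<0,\\
&\ip{\nabla_yg_i(\zb),w}=0\quad\text{if }\lb_i>0,\\
&\xi_i\ge0\ \text{ and }\ \ip{\nabla_yg_i(\zb),w}\le0\quad\text{if }g_i(\zb)=\lb_i=0.
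\end{align}
\end{subequations}
That is, $(\xb,\yb,\lb)$ is strongly stationary for ${\rm(MPCC)}_{a,b}$.
\end{theorem}
\begin{proof}
By \eqref{EqTan}, condition \eqref{EqS} says that
\[\ip{\nabla L(\zb)-H(\lambda)\hat w,v}\ge\ip{\hat w,u^*}\qquad\forall\,v\in K,\ \lambda\in\Lambda(v),\ u^*\in N_K(v).\]
Taking $v=0$ gives $\hat w\in K^{\circ\circ}=K$, and taking $u^*=0$ gives the rest of \eqref{EqExplicit}.

Next we use a minimax argument as in \cite[Proposition 6]{GY20}. Since $\Lambda(v)$ meets $\Lambda_\kappa$,
\[0\le\min_{v\in K\cap\B}\max_{\lambda\in\Lambda_\kappa}\ip{\nabla L(\zb)-H(\lambda)\hat w,v}=\max_{\lambda\in\Lambda_\kappa}\min_{v\in K\cap\B}\ip{\nabla L(\zb)-H(\lambda)\hat w,v}.\]
So $H(\lb)\hat w-\nabla L(\zb)\in K^\circ$ for some $\lb\in\Lambda$. The cone $K$ is described by $\ip{\nabla g_i(\zb),v}=0$ for $\lb_i>0$ and $\ip{\nabla g_i(\zb),v}\le0$ for $g_i(\zb)=\lb_i=0$. The Farkas lemma provides $\xi$, and $\hat w\in K$ gives the conditions on $w$.
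\end{proof}

\begin{corollary}\label{CorBilevel}
Consider the bilevel program
\[\min_{x,y}F(x,y)\quad\text{s.t.}\quad G(x,y)\le b,\quad y\in\mathop{\rm arg\,min}_{y'}\{\psi(x,y')-\ip{a,y'}\mid g(x,y')\le0\}.\]
Let $F$ be $C^1$ and $G$ be $C^k$, and let $\psi,g_1,\dots,g_q$ be $C^{k+1}$ and convex in $y$, where $k\ge n/2+1$. For almost every $(a,b)$, each local minimizer $(\xb,\yb)$ for which $g(\xb,\cdot)\le0$ has a Slater point is, with a suitable lower level multiplier, strongly stationary for ${\rm(MPCC)}_{a,b}$ with $\phi=\nabla_y\psi$.
\end{corollary}
\begin{proof}
By convexity the program coincides with ${\rm(MPEC)}_{a,b}$. The Slater point gives the Mangasarian--Fromovitz constraint qualification (MFCQ) with respect to $y$. This implies both MSCQ at $\zb$ and the existence of a lower level multiplier, so Theorem \ref{ThIndex} applies.
\end{proof}

With the smoothness required by Sard's theorem we obtain more.

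\begin{theorem}\label{ThSmooth}
Let Assumption \ref{AssData} hold with $k\ge n+1$. For almost every $(a,b)$ the following statements hold at each feasible point $\zb$ at which $g(z)\in C$ satisfies MSCQ.
\begin{enumerate}
\item[(i)] Suppose that $g$ does not depend on $x$. Then $\zb$ is B-stationary if and only if it is S-stationary, and in that case $(w,\sigma)$ is unique.
\item[(ii)] Suppose that $\zb$ is a local minimizer with a lower level multiplier. Then the pair $(w,\sigma)$ in \eqref{EqS} is unique and does not depend on this multiplier. If in addition $C=\R^q_-$ and MFCQ with respect to $y$ holds at $\zb$, then $(-\nabla L(\zb),w)$ is a regular normal to the graph of $(x,y)\rightrightarrows\widehat N_{\Gamma(x)}(y)$ at $(\zb,a-\phi(\zb))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem \ref{ThAbs}(ii) to the data \eqref{EqLift}. In case (i) the feasible set of \eqref{EqAbs} is locally the graph of $z\mapsto(0,a-\phi(z))$ over the feasible set of ${\rm(MPEC)}_{a,b}$. So B-stationarity means the same for both problems, and (i) follows. In case (ii) the points $(\zb,\nabla g(\zb)^T\lambda)$ are local minimizers with the same objective value, which proves the first assertion.

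For the last one, let $(v,v^*)$ be tangent to the graph in question. By MFCQ there are $t_j\downarrow0$, $v_j\to v$, points $z_j=\zb+t_jv_j$ and bounded $\lambda_j\in N_{\R^q_-}(g(z_j))$ with
\[\nabla_yg(z_j)^T\lambda_j=a-\phi(\zb)+t_jv^*+o(t_j).\]
We may assume that $\lambda_j\to\lb$. Then $\lb$ is a lower level multiplier, and we form $K$ and $\Lambda$ with $\zs=\nabla g(\zb)^T\lb$. For large $j$ we have $\ip{\lb,g(z_j)}=0$. It follows that $v\in K$ and that, for $\lambda\in\Lambda$,
\[0\ge\ip{\lambda-\lb,g(z_j)}=\tfrac12t_j^2\ip{v,H(\lambda-\lb)v}+o(t_j^2).\]
Thus $\lb\in\Lambda(v)$. From $\hat w\in K$ we get $\ip{\nabla g(\zb)\hat w,\lambda_j-\lb}\le0$, and therefore
\[t_j\ip{w,v^*}=\ip{\hat w,\nabla g(z_j)^T\lambda_j-\nabla g(\zb)^T\lb}+o(t_j)\le t_j\ip{\hat w,H(\lb)v}+o(t_j).\]
By \eqref{EqExplicit}, $\ip{w,v^*}\le\ip{\nabla L(\zb),v}$, as required.
\end{proof}

\subsection{Sharpness of the assumptions}
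Some qualification of the lower level system is needed in Theorem \ref{ThIndex}. For $g(x,y)=x^2$, $\phi(x,y)=y$ and $F(x,y)=x$, the only feasible point is $(0,a)$, and \eqref{EqMPCCa} fails there for every $a$.

To show that the smoothness is needed we use a variant of Kaufman's singular mapping of a cube onto a square \cite{Kau79}; see \cite{Bat92} for versions with higher smoothness.

\begin{lemma}\label{LemKauf}
Let $k\ge1$ and $r>2k$ be integers. There is a $C^k$ mapping $\Phi:\R^r\to\R^2$ such that for almost every $a\in[-\frac12,\frac12]^2$ the set $\Phi^{-1}(a)$ is a single point, at which all derivatives of $\Phi$ of orders $1,\dots,k$ vanish.
\end{lemma}
\begin{proof}
Put $\eta:=2^{-r}$ and choose $0<\rho<1/4$ with $\rho^k>\eta$. Divide $[-\frac12,\frac12]^2$ into $4^r$ squares of side $\eta$ with centers $c_i$. Divide $U:=[-\frac12,\frac12]^r$ into $4^r$ cubes of side $1/4$. Let $S_i$ be the homothety of ratio $\rho$ taking $U$ to the cube of side $\rho$ concentric with the $i$th one. Let $\chi_i$ be a $C^\infty$ function with values in $[0,1]$ which equals $1$ near $S_iU$ and is supported in the interior of the $i$th cube. For a word $\iota=(i_1,\dots,i_l)$ put $S_\iota:=S_{i_1}\circ\dots\circ S_{i_l}$, and define
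\[\Phi:=\sum_{l\ge0}\eta^l\sum_{|\iota|=l}\Phi_0\circ S_\iota^{-1},\qquad\Phi_0:=\sum_i\chi_ic_i.\]
The terms of level $l$ have disjoint supports and $C^k$ norms $O((\eta/\rho^k)^l)$. Hence $\Phi$ is $C^k$.

Each infinite word $(i_1,i_2,\dots)$ determines one point of $\bigcap_lS_{i_1}\cdots S_{i_l}U$. Every term of the series is constant near this point, so the derivatives of $\Phi$ vanish there. The value of $\Phi$ there is $\sum_{l\ge1}\eta^{l-1}c_{i_l}$, and almost every $a$ in the square has exactly one expansion of this form. Any other point of $U$ lies in $S_\iota U$ for a longest word $\iota=(i_1,\dots,i_l)$. Its image belongs to one of the segments $\sum_{j\le l}\eta^{j-1}c_{i_j}+\eta^l[0,1]c_i$. These countably many segments form a null set, and $\Phi=0$ outside $U$.
\end{proof}

\begin{proposition}\label{PropSharp}
In each of the following cases there is a problem with $C=\R_-$, $p=0$ and $g$ independent of $x$ such that, for a set of $a$ of positive measure, some global minimizer satisfies lower level LICQ and is not S-stationary.
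\begin{enumerate}
\item[(i)] $n\ge1$, $m\ge2$, $F$ and $g$ are affine, and $\phi$ is $C^k$ for a given integer $1\le k<n/2+1$.
\item[(ii)] $m=n+3$, $F$ and $\phi$ are affine, and $g$ is $C^k$ for a given integer $2\le k<n/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Take $\Phi$ from Lemma \ref{LemKauf} with $r=n+2$. Put $g:=-1$, $F:=x_1$ and
\[\phi(x,y):=\big(\Phi(x,y_1,y_2),y_3,\dots,y_m\big).\]
For almost every $a\in[-\frac12,\frac12]^2\times\R^{m-2}$ there is exactly one feasible point, and $\nabla_x\phi$ vanishes there. Thus $\nabla_xL=e_1\ne0$ for every $w$.

(ii) Take $\Phi$ with $r=n$ and write $y=(y',y'',y_0)\in\R^n\times\R^2\times\R$. Put
\[g(y):=\ip{y'',\Phi(y')}-y_0,\qquad\phi(x,y):=(x,0,1),\qquad F:=y_1'.\]
Let $a=(a',a'',a_0)$ with $a_0<1$ be such that $a''/(1-a_0)$ is one of the values described in Lemma \ref{LemKauf}. The generalized equation is then solvable, and it forces $\lambda=1-a_0$ and $\Phi(y')=a''/\lambda$. So $y'$ is unique and every feasible point is a global minimizer. At such a point $\nabla_{y'}g=0$ and $\nabla^2g=0$. Hence the $y'$-part of \eqref{EqMPCCa}, which is a consequence of S-stationarity, reads $e_1=0$.
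\end{proof}

Thus the order of differentiability of $\phi$ in Theorem \ref{ThMain} is exactly the right one, and that of $g$ is right up to two derivatives. The last example explains why our proof avoids metric subregularity of the equilibrium constraint.

\begin{example}\label{ExCantor}
Let $E\subseteq[0,1]$ be a compact nowhere dense set of positive measure containing $0$ and $1$. In each gap of $E$ choose a compactly supported $C^\infty$ function with a simple zero $c_i$. A sum of small positive multiples of these functions is a $C^\infty$ function $\psi$ with $|\psi''|\le1$ which vanishes on $E$ together with all its derivatives. Let $n=1$, $m=2$, $p=0$, $C=\R^2_-$ and
\[F(x,y):=y_1,\qquad\phi(x,y):=(x^2-3y_1,\,1),\qquad g_{1,2}(y):=\tfrac12y_1^2\pm\psi(y_1)-y_2.\]
The constraints are convex and have a Slater point.

Let $e\in E$ be a limit from the right of points $c_i$. This excludes only countably many $e\in E$. Let $|a_2|<1/2$, and put $\alpha:=1-a_2$, $\beta:=3-\alpha>\alpha$ and $a_1:=-\beta e$. These vectors $a$ form a set of positive measure. The lower level multipliers have sum $\alpha>0$, and feasibility means that
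\[y_2=\tfrac12y_1^2+|\psi(y_1)|,\qquad x^2\in R(y_1):=\beta(y_1-e)-\alpha\,\partial|\psi|(y_1).\]
Since $|\psi'(y_1)|\le|y_1-e|$, the set $R(y_1)$ contains only negative numbers when $y_1<e$, and $R(e)=\{0\}$. So $\zb=(0,e,e^2/2)$ is the unique global minimizer.

Let $c=c_i>e$ and $r:=\max R(c)=\beta(c-e)+\alpha|\psi'(c)|$, so that $0<r\le3(c-e)$. Just to the left of $c$, $R$ is the increasing function $\beta(y_1-e)+\alpha|\psi'(y_1)|$. Just to the right it equals $\beta(y_1-e)-\alpha|\psi'(y_1)|<r$. Hence feasible points with $y_1$ near $c$ satisfy $x\le\sqrt r$. For small $t>0$ the point $(x,y)=(\sqrt r+t,c,c^2/2)$ therefore has distance at least $t$ from the feasible set, whereas
\[\dist\big(a,\phi(x,y)+N_\Gamma(y)\big)\le2t\sqrt r+t^2.\]
Letting $t\downarrow0$ and then $c\downarrow e$ shows that $(x,y)\rightrightarrows\phi(x,y)+N_\Gamma(y)$ is not metrically subregular at $(\zb,a)$.
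\end{example}

We close by comparing with \cite{GY17,GY20}. At the minimizers of Example \ref{ExCantor} the two lower level constraints have the same gradient and the same Hessian. So MPCC-MFCQ and the 2-nondegeneracy condition of \cite{GY20} fail there along with metric subregularity, and none of the three is generic for fixed $g$. Theorems \ref{ThMain}--\ref{ThSmooth} apply nevertheless. Under their hypotheses, the critical directions and the curvature term of \cite[Theorem 6]{GY20} are needed for a multiplier rule only on a null set of right-hand sides. For all other right-hand sides the system \eqref{EqMPCC} has a solution.

\end{document}
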